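\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Composite Likelihood in Clustered Point Processes with Active and Inactive States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Zhang, Cai, Zhu, Wang, Xu and Guan model bursts of human activity by a point process with hidden active and inactive states. They fit it by a composite likelihood on $M$ sub-windows of $[0,T]$, and their main theorem asserts that the estimator is asymptotically normal when $M=O(T^{2/5})$. We give a short, self-contained proof for the wider range $M=o(T^{1/2})$. We assume a compact parameter space, a uniformly bounded and smooth log hazard, and the identification and nondegeneracy conditions of the original theorem. The composite likelihood equals the exact likelihood times the conditional probability of being inactive at all the cuts. An exchange argument shows that each cut changes the score and Hessian by an amount bounded in mean square. This estimate removes the cuts and also yields a law of large numbers. Normality then follows because likelihood ratios have mean one, and no central limit theorem is used.
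\end{abstract}

\noindent{Keywords: asymptotic normality; clustered point processes; composite likelihood; coupling; likelihood ratios.}

\section{Introduction}

Event times produced by people, such as the times of social media posts, tend to come in bursts separated by long silences. \citet{Zhang} describe such data by a point process that switches between an active state, in which an \textit{episode} of events is generated, and an inactive state. The boundaries between episodes are not observed. To estimate the parameters, they cut the observation window $[0,T]$ into $M$ sub-windows, proceed as if no episode crossed a cut, and multiply the resulting likelihoods. Their main result, Theorem~3, asserts that the estimator is asymptotically normal around the true parameter, with a sandwich covariance, when $M=O(T^{2/5})$. All our references to their article follow the arXiv version.

Two lines of earlier work are closely related. The first concerns composite likelihoods \citep{Lindsay} built from consecutive blocks. \citet{Ryden} proved asymptotic normality of such an estimator in hidden Markov models, and \citet{Guillou} did so for a seasonal Markov-modulated Poisson process. In hidden Markov models, the normalized block score is known to have a bias of the order of the reciprocal block length; see \citet{Tadic}. The second line concerns the exact likelihood of hidden Markov models. \citet{Bickel} and \citet{Douc} write its derivatives as conditional moments of complete-data quantities \citep{Louis}, show that the conditional chain forgets its past, and apply limit theorems to stationary approximations. The present model has unbounded episode sizes and a time-varying hazard, and we treat it directly.

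In this article, we derive the theorem from one estimate: a cut changes the first two derivatives of the log likelihood by an amount that is bounded in mean square. We use it twice. Applied to the $M$ given sub-windows, it replaces the composite likelihood by the exact one. Applied to sub-windows of fixed length, it gives a law of large numbers for the exact score and Hessian. The exact log likelihood is therefore locally quadratic with a nonrandom Hessian, which forces the score to be asymptotically normal. The argument covers every $M=o(T^{1/2})$, including bounded $M$. It also identifies the sandwich covariance asymptotically with the inverse Fisher information.

The individual devices are known. Besides the conditional moment formulas just mentioned, we borrow the exchange of two independent copies at a common renewal, which \citet[Section~3]{GT} use to bound correlations in disordered polymers. The derivation of normality from a quadratic log likelihood belongs to Le Cam's theory \citep[Chapter~6]{LeCam}; see also \citet{Sweeting} and \citet{Geyer}. Our contribution is to bring these devices to bear on this model through inequality \eqref{split} and identity \eqref{identity} below. We prove everything that we need from them.

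Section~2 reviews the existing proof. Sections~3 and~4 set out the model and the estimator, Section~5 states the results, and Section~6 comments on their scope. Complete proofs are in the supplementary material that follows the references.

\section{The proof using mixing coefficients}

The argument of \citet[Sections A.3--A.5]{Zhang} passes through a pseudo-true parameter $\btheta_s^*$, where $s=T/M$. Consistency for $\btheta_s^*$ is obtained from a theorem of \citet{Crowder}. Normality around $\btheta_s^*$ is obtained from the central limit theorem of \citet{Bolthausen}, whose mixing conditions are checked using log-concavity theorems for compound distributions. The distance from $\btheta_s^*$ to the true value $\btheta_0$ is then bounded by expanding the exact sub-window density at both ends.

Two of these steps need more work than is written there. Bolthausen's theorem concerns a fixed stationary field, whereas the sub-window scores change as $s$ grows. Also, the last step bounds the \emph{square} of $|\btheta_s^*-\btheta_0|$ by $o(M(\log T)^2/T)$, which does not give the required $|\btheta_s^*-\btheta_0|=o(T^{-1/2})$. We avoid this loss by comparing derivatives of the log likelihoods instead of their values. Our proof uses neither $\btheta_s^*$ nor any of the results listed in the previous paragraph.

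\section{Model formulation}

Each event has an observed type, $1$ for an original post and $0$ for a repost. It also has a hidden label, $1$ for a \textit{parent} (the first event of an episode) and $0$ for an \textit{offspring}. The types in an episode form a nonempty binary word $w$ of length $|w|$, and the words of different episodes are independent. The first letter is $1$ with probability $\alpha$. The word has $1+\mathrm{Pois}(\gamma)$ runs, called segments, and a run of the letter $x$ has length $1+\mathrm{Pois}(\mu_x)$, all independently. Thus a word with $k$ runs, of lengths $l_1,\ldots,l_k$, has probability
\begin{equation}\label{word}
\pi(w)=\omega(w)\,a(w_1)\prod_{i=2}^{|w|}b(w_{i-1},w_i),\qquad
\omega(w)=\frac{1}{(k-1)!\prod_{j=1}^k(l_j-1)!},
\end{equation}
where $a(x)=\alpha^x(1-\alpha)^{1-x}e^{-\gamma-\mu_x}$, $b(x,x)=\mu_x$ and $b(1-x,x)=\gamma e^{-\mu_x}$.

The process starts at time $0$, and its first event is a parent. Given the words, the wait for a parent has hazard $\lambda(t;\bbeta)$ at time $t$, and the wait for an offspring of type $x$ has constant hazard $\rho_x$. The process is \textit{inactive} at $t$ if the first event after $t$ is a parent, and \textit{active} otherwise. Write $A_t$ for the event that it is inactive at $t$. On $A_t$, the future starts afresh, independently of the past.

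The parameter is $\btheta=(\alpha,\gamma,\mu_1,\mu_0,\rho_1,\rho_0,\bbeta)$. We work throughout in the following setting.
\begin{description}
\item[(R)] The parameter space $\Theta\subset(0,1)\times(0,\infty)^5\times\mathbb{R}^q$ is compact, with $\btheta_0$ in its interior. On $\Theta$, the function $\log\lambda(t;\bbeta)$ and its first two derivatives in $\bbeta$ are bounded and continuous in $\bbeta$, uniformly in $t$.
\end{description}
The cyclic B-spline and sinusoidal hazards of \citet{Zhang} satisfy (R). Periodicity is not required. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the model and $\Theta$.

The combinatorial fact behind the proof is that splitting an episode in two costs at most a constant factor. For all nonempty words $u$ and $v$, with concatenation $uv$,
\begin{equation}\label{split}
\pi(uv)\le C\pi(u)\pi(v).
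\end{equation}
Let $\cF_t$ record the events up to time $t$ with their types and labels, the state at $t$ and, if that state is active, the type of the next event. Let $N(J)$ count the events in an interval $J$. All hazards lie in $[c,C]$, so $N(t,t+k]$ is stochastically smaller than $\mathrm{Pois}(Ck)$. Furthermore, for all $t$ and $\btheta\in\Theta$,
\begin{equation}\label{doeblin}
P_\btheta\{N(t,t+1]\ge2\mid\cF_t\}\ge c,\qquad P_\btheta(A_{t+1}\mid\cF_t)\ge c.
\end{equation}
Section~A.1 verifies \eqref{split} and \eqref{doeblin}.

\section{Estimation}

We observe the times $\bt=(t_1,\ldots,t_n)$ and types $\bx=(x_1,\ldots,x_n)$ of the events in $(0,T]$. The missing data are $\xi=(y_1,\ldots,y_n,v)$. Here $y_l$ is the label of event $l$, with $y_1=1$, and $v$ is the part of the last episode's word that falls after $T$. The word $v$ is empty exactly when $A_T$ occurs, which is always so if $n=0$. Given the data, $\xi$ determines the hazard $\phi(t)\in\{\lambda(t;\bbeta),\rho_0,\rho_1\}$ in force just before each $t\le T$. The joint density of the data and $\xi$ is
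\begin{equation}\label{complete}
p_\btheta(\xi)=\prod_{w}\pi(w)\times\prod_{l=1}^n\phi(t_l)\times\exp\left\{-\int_0^T\phi(t)\,\dd t\right\},
\end{equation}
where $w$ runs over the episodes begun in $(0,T]$, the last one completed by $v$. The exact likelihood and its normalized logarithm are
\[
L_T(\btheta)=\sum_\xi p_\btheta(\xi)>0,\qquad \ell_T(\btheta)=\frac1T\log L_T(\btheta).
\]
The conditional law of $\xi$ given the data is $p_\btheta(\xi)/L_T(\btheta)$.

\subsection{Composite likelihood}

Take nonrandom cuts $0=\tau_0<\cdots<\tau_M=T$, and let $(\bt_m,\bx_m)$ be the data in $(\tau_{m-1},\tau_m]$. The working density $f(\bt_m,\bx_m|\btheta)$ of \citet{Zhang} is obtained by writing \eqref{complete} for this sub-window, with its first event a parent and $v$ empty, and summing over the other labels. Put
\[
\ell^c(\btheta)=\frac1T\sum_{m=1}^M\log f(\bt_m,\bx_m|\btheta).
\]
A choice of such labels in every sub-window is the same thing as a configuration $\xi$ that is inactive at every cut. For these configurations, \eqref{complete} factors over the sub-windows. Hence
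\begin{equation}\label{identity}
\prod_{m=1}^Mf(\bt_m,\bx_m|\btheta)=L_T(\btheta)\,P_\btheta(A_{\tau_1}\cap\cdots\cap A_{\tau_M}\mid\bt,\bx).
\end{equation}

\subsection{The estimator and its sandwich covariance}

The estimator uses the cuts $\tau_m=ms$, where $s=T/M$. As in \citet{Zhang}, the composite score is $U_{M,s}=\nabla\ell^c$, and $\hat\btheta_{M,s}\in\Theta$ solves $U_{M,s}(\btheta)=\bm0$. We allow any measurable solution, and the equation need only hold with probability tending to one. With $E=E_{\btheta_0}$, define
\begin{gather*}
\cH(\btheta)=-E\nabla U_{M,s}(\btheta),\qquad
\cJ_M=T\,E\{U_{M,s}(\btheta_0)U_{M,s}(\btheta_0)^\top\},\\
\cI_M^{-1}=\cH(\btheta_0)^{-1}\cJ_M\,\cH(\btheta_0)^{-1}.
\end{gather*}
Expanding $\cJ_M$ over the sub-windows gives the double sum in their Theorem~3.

\section{Theoretical properties}

We state two lemmas and then the main theorem. Write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|g\|=\sup_\Theta(|\nabla g|+|\nabla^2g|)$. The first lemma bounds the effect of the cuts. It is proved in Section~A.2.

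\begin{lemma}\label{cut}
Under (R), for every partition of $(0,T]$ into $M$ sub-windows and every $\btheta'\in\Theta$,
\[
\left(E_{\btheta'}\|\ell^c-\ell_T\|^2\right)^{1/2}\le CM/T.
\]
\end{lemma}

Taking sub-windows of fixed length in Lemma~\ref{cut} leads to a law of large numbers for the exact likelihood. The details are in Section~A.3.

\begin{lemma}\label{lln}
Under (R), $E_{\btheta'}\|\ell_T\|\le C$ for all $T\ge1$ and $\btheta'\in\Theta$. Every sequence $T\to\infty$ has a subsequence along which
\[
E\sup_\Theta\left(|\nabla\ell_T-\bar U|+|\nabla^2\ell_T+\bar{\cH}|\right)\to0
\]
for some nonrandom continuous functions $\bar U$ and $\bar{\cH}$. If $\lambda$ has period one in $t$, these limits do not depend on the subsequence.
\end{lemma}

\begin{theorem}\label{main}
Let (R) hold, and let $T\to\infty$ with $M=o(T^{1/2})$. Suppose that
\begin{description}
\item[(C1)] $\liminf|EU_{M,s}(\btheta)|>0$ for each $\btheta\in\Theta$ other than $\btheta_0$;
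\item[(C2)] the smallest eigenvalue of $\cH(\btheta_0)$ is bounded below by a positive constant for large $T$.
\end{description}
Then
\[
\cI_M^{1/2}\sqrt T\,(\hat\btheta_{M,s}-\btheta_0)\xrightarrow{d}N(\bm0,I).
\]
Moreover, $\cI_M$ differs by $o(1)$ from $-E\nabla^2\ell_T(\btheta_0)$, the exact Fisher information per unit time. If $\lambda$ has period one in $t$, then $\cI_M$ tends to a positive definite matrix $\cI$, and $\sqrt T(\hat\btheta_{M,s}-\btheta_0)\xrightarrow{d}N(\bm0,\cI^{-1})$.
\end{theorem}

Section~A.4 contains the proof. The case $M=O(T^{2/5})$ is Theorem~3 of \citet{Zhang}, written in standardized form because $\cI_M$ depends on $T$. The hypotheses correspond as follows.

Condition (C1) is the identification condition that their Theorem~3 inherits from their Theorem~2: the expected score tends to zero only at $\btheta_0$. Their Section~A.3 applies it along subsequences, which is what the lower limit expresses. For a hazard of period one the two wordings are equivalent, since $EU_{M,s}(\btheta)$ converges by Lemmas~\ref{cut} and~\ref{lln}. Condition (C2) is their positive definiteness assumption, which their Section~A.5 spells out as a fixed lower bound on the eigenvalues. We need it only for $\cH$, and only at $\btheta_0$. Their Condition~(2.1) is not needed.

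Condition (R) makes the background regularity explicit. They assume that $\Theta$ is compact and work in a ball around $\btheta_0$. Their proofs use bounds on $\lambda$ and $\log\lambda$, and the derivative bounds in (R) follow from their Condition~(2.2) applied to sub-windows with zero or one event. They leave continuity in $\bbeta$ implicit, and we take it to be uniform in $t$, as it is for both of their hazard families.

\section{Discussion}

Under the conditions of Theorem~\ref{main}, the estimator has the asymptotic covariance associated with the exact likelihood, so $o(T^{1/2})$ cuts cost nothing to first order. The restriction on $M$ enters at one point: the total change in the score, of order $M$, must be small compared with its fluctuations, of order $T^{1/2}$. We do not show that this restriction is necessary. Like the original proof, ours is written for Poisson counts and exponential offspring gaps.

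\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section*{A. Proofs of main results}

\subsection*{A.1. Proof of \eqref{split} and \eqref{doeblin}}

Joining words with $k$ and $k'$ runs gives at least $k+k'-1$ runs and merges at most one pair of runs. Since $i!\,j!\le(i+j)!$, we have $\omega(uv)\le\omega(u)\omega(v)$. By \eqref{word},
\[
\frac{\pi(uv)}{\pi(u)\pi(v)}\le\frac{b(u_{|u|},v_1)}{a(v_1)}\le C,
\]
which is \eqref{split}.

The first bound in \eqref{doeblin} holds because the hazard is always at least $c$. For the second, the next event arrives by time $t+1$ with conditional probability at least $1-e^{-c}$. Condition also on its time and type, and let $u$ be the word of its episode up to and including it. By \eqref{split}, it closes the episode with probability
\[
\frac{\pi(u)}{\pi(u)+\sum_{v\ne\emptyset}\pi(uv)}\ge\frac1{1+C}.
\]
The process then stays inactive until $t+1$ with probability at least $e^{-C}$. \done

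\subsection*{A.2. Proof of Lemma 1}

Fix $m$ and put $\tau=\tau_m$. Let $\Pi$ be the law of $\xi$ under $\btheta$, given the data and $A_{\tau_1},\ldots,A_{\tau_{m-1}}$, and let $\Pi'=\Pi(\cdot\mid A_\tau)$. These laws are well defined, since the configuration with all labels $1$ and $v$ empty has positive weight. Write $\av{\cdot}$ and $\av{\cdot}'$ for their expectations, and put $\Delta(\btheta)=\log\Pi(A_\tau)$. By \eqref{identity}, $T(\ell^c-\ell_T)$ is the sum of these functions over $m$. It therefore suffices to prove
\begin{equation}\label{onecut}
E_{\btheta'}\|\Delta\|^2\le C.
\end{equation}

\noindent\textbf{Step 1: local terms.}
Divide $(0,T]$ into the nonempty cells $J_i=(\tau+i-1,\tau+i]\cap(0,T]$, $i\in\mathbb{Z}$, and put $N_i=N(J_i)$. With the data fixed, say that a function of $\xi$ \textit{belongs} to cell $i$ if it depends only on the labels of the events in $J_i$ and the label of the first observed event after $J_i$. If there is no such event, $v$ takes the place of that last label. The indicator of $A_\tau$ belongs to cell $0$. By \eqref{word} and \eqref{complete},
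\[
\log p_\btheta(\xi)=\sum_w\log\omega(w)+\sum_i\psi_i(\btheta,\xi),
\]
and the first sum does not involve $\btheta$. Here $\psi_i$ consists of $-\int_{J_i}\phi$ and the logarithms of the factors $\phi$, $a$ and $b$ of the events in $J_i$. The factors $b$ of the letters of $v$ are assigned to the last cell. Thus $\psi_i$ belongs to cell $i$, and (R) gives
\begin{equation}\label{local}
|\nabla\psi_i|+|\nabla^2\psi_i|\le C(1+N_i+|v|).
\end{equation}

To control $|v|$, condition on all the labels and on $v$ being nonempty with first letter $x$. This fixes $\phi$ on $(0,T]$. Let $u$ be the observed part of the last word. Under $\Pi$ or $\Pi'$, the conditional probability that $v=xv'$, with $v'$ nonempty, is at most $\pi(uxv')/\pi(ux)\le C\pi(v')$. Episode sizes have bounded second moments on $\Theta$, so
\begin{equation}\label{overhang}
\av{|v|^2}+\av{|v|^2}'\le C.
\end{equation}

\noindent\textbf{Step 2: an exchange argument.}
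Fix cells $i<j$. In each cell strictly between them that holds at least two events, call the second event a \textit{site}. Let $\nu$ be the number of sites.

Changing the label of a site $l$ from $0$ to $1$ splits one word in two. It also changes the hazard on $(t_{l-1},t_l]$, an interval of length at most one. By \eqref{split} and the bounds on the hazards, this multiplies $p_\btheta(\xi)$ by at least $c$. It preserves every event $A_t$. Hence, for a constant $\epsilon\in(0,1)$,
\begin{equation}\label{flip}
\Pi(y_l=1\mid\text{all other coordinates of }\xi)\ge\epsilon.
\end{equation}
Also, given $y_l=1$, the coordinates before and after $l$ are independent under $\Pi$. Indeed, \eqref{complete} then factors, and each conditioning event fixes a single coordinate.

Let $F$ be a product of functions belonging to cells $\le i$, and $G$ a product of functions belonging to cells $\ge j$. Then $F$ depends only on coordinates before all the sites, and $G$ only on coordinates after them. For independent draws $\xi$ and $\tilde\xi$ from $\Pi$, the covariance of $F$ and $G$ is the mean of
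\[
F(\xi)\{G(\xi)-G(\tilde\xi)\}.
\]
On the event that $y_l=\tilde y_l=1$ at some site, exchange the coordinates of the two draws after the first such site. This involution preserves their joint law and reverses the sign of the displayed quantity, so the event contributes zero. Now condition on the coordinates of both draws off the sites, which determine the displayed quantity. By \eqref{flip}, the complementary event has conditional probability at most $(1-\epsilon^2)^\nu$. Therefore
\begin{equation}\label{cov}
|\av{FG}-\av{F}\av{G}|\le(1-\epsilon^2)^\nu\left\{\av{|FG|}+\av{|F|}\av{|G|}\right\}.
\end{equation}

\noindent\textbf{Step 3: summation.}
Put $D=\mathbf{1}_{A_\tau}/\Pi(A_\tau)-1$ and $S_i=\nabla\psi_i-\av{\nabla\psi_i}$. These have mean zero under $\Pi$ and belong to cells $0$ and $i$, respectively. Since $\av{DW}=\av{W}'-\av{W}$ for any integrable $W$, differentiation gives
\begin{equation}\label{derivs}
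\nabla\Delta=\sum_i\av{DS_i},\qquad
\nabla^2\Delta+\nabla\Delta\nabla\Delta^\top=\sum_i\av{D\nabla^2\psi_i}+\sum_{i,j}\av{DS_iS_j^\top}.
\end{equation}
The sums over $v$ may be differentiated termwise, because by \eqref{word} they are everywhere convergent power series in the four numbers $b(\cdot,\cdot)$.

Consider the $(i,j)$ term, entry by entry, and let $d=\max(|i|,|j|)$. If $d>0$, order the indices $0,i,j$ and separate them at the larger of the two gaps, which is at least $d/2$. One side carries a single factor, which has mean zero. The term is thus a covariance to which \eqref{cov} applies. For $W\ge0$ we have $\av{|D|W}\le\av{W}'+\av{W}$, so \eqref{local} and \eqref{overhang} yield
\[
\sup_\Theta|\av{DS_iS_j^\top}|\le C(1+N_i)(1+N_j)(1-\epsilon^2)^\nu.
\]
Here $\nu$ counts the cells with two or more events in a nonrandom run of at least $d/2-1$ unit cells. For $d=0$ the bound holds directly, with $\nu=0$.

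Successive conditioning in \eqref{doeblin} gives $E_{\btheta'}(1-\epsilon^2)^\nu\le(1-c\epsilon^2)^{d/2-1}$. The counts $N_i$ have bounded moments of every order. By H\"older's inequality, the supremum above has $L^4(P_{\btheta'})$ norm at most $Cr^d$, for a constant $r<1$. The terms of the two single sums in \eqref{derivs} are covariances between cells $0$ and $i$, and the same reasoning bounds them by $Cr^{|i|}$. These bounds are summable. Both right-hand sides in \eqref{derivs} therefore have suprema over $\Theta$ that are bounded in $L^4$, and \eqref{onecut} follows. \done

\subsection*{A.3. Proof of Lemma 2}

Write $V_T=(\nabla\ell_T,-\nabla^2\ell_T)$. Fix a positive integer $k\le T$ and use sub-windows of length $k$, the last possibly shorter. Let $W_m=(\nabla,-\nabla^2)\log f(\bt_m,\bx_m|\btheta)$ and $V_{T,k}=T^{-1}\sum_mW_m$. Lemma~\ref{cut} gives
\begin{equation}\label{blocks}
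E_{\btheta'}\sup_\Theta|V_T-V_{T,k}|\le C/k.
\end{equation}
The gradient of $\log f$ is a weighted mean of complete-data gradients over finitely many labelings. Its Hessian is the weighted mean of the complete-data Hessians plus the weighted covariance of those gradients. If sub-window $m$ has $n_m$ events, (R) therefore gives $\sup_\Theta|W_m|\le C(k+n_m)^2$. With $k=1$, this and \eqref{blocks} prove the first assertion.

For any fixed $n$, the same description shows that on $\{n_m\le n\}$ the functions $W_m$ are equicontinuous, uniformly in $m$, $T$ and the data. Write $\osc_\delta g=\sup_{|\btheta_1-\btheta_2|\le\delta}|g(\btheta_1)-g(\btheta_2)|$. The Poisson bound on $n_m$ then gives $E\osc_\delta W_m\to0$ as $\delta\to0$, uniformly in $m$ and $T$.

Next take $m<m'$ and two independent copies of the whole process. There are $d=(m'-m-1)k$ integer times in $(mk,(m'-1)k]$. By \eqref{doeblin}, the probability that the copies are never both inactive at one of these times is at most $(1-c^2)^d$. Otherwise we exchange their futures at the first such time, which preserves their joint law. As in Step~2 of Section~A.2, only the exceptional event contributes to a covariance. The Cauchy--Schwarz inequality gives
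\[
|\operatorname{Cov}\{W_m(\btheta),W_{m'}(\btheta)\}|\le C_k(1-c^2)^{d/2},
\]
where $C_k$ may depend on $k$. Each entry of $V_{T,k}(\btheta)$ thus has variance $O(1/T)$. Using \eqref{blocks}, and letting $k\to\infty$ last, we obtain
\[
E|V_T(\btheta)-EV_T(\btheta)|\to0\quad\text{for each }\btheta,\qquad
\lim_{\delta\to0}\limsup_{T\to\infty}E\osc_\delta V_T=0.
\]
The functions $EV_T$ are bounded and asymptotically equicontinuous. By the Arzel\`a--Ascoli argument, a subsequence converges uniformly to a continuous function $(\bar U,\bar{\cH})$. Applying the first limit on a finite $\delta$-net of $\Theta$, and then the second, proves the stated convergence.

Finally, let $\lambda$ have period one, and let $m<m'$ index sub-windows of full length. Shift the second copy back in time by $(m'-m)k$, which leaves its hazards unchanged. The same exchange, over the times $1,\ldots,(m-1)k$, gives $|EW_m(\btheta)-EW_{m'}(\btheta)|\le C_k(1-c^2)^{(m-1)k/2}$. Hence $EV_{T,k}(\btheta)$ converges as $T\to\infty$. By \eqref{blocks}, so does $EV_T(\btheta)$, and all subsequential limits agree. \done

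\subsection*{A.4. Proof of Theorem 1}

It is enough to show that every sequence $T\to\infty$ has a subsequence along which the conclusions hold. Take the subsequence of Lemma~\ref{lln}, and put $\cI=\bar{\cH}(\btheta_0)$ and $Z_T=\sqrt T\,\nabla\ell_T(\btheta_0)$. Since $M=o(T^{1/2})$, the two lemmas give
\begin{equation}\label{transfer}
E\sup_\Theta\left(|U_{M,s}-\bar U|+|\nabla U_{M,s}+\bar{\cH}|\right)\to0,\qquad
E|\sqrt T\,U_{M,s}(\btheta_0)-Z_T|^2\to0.
\end{equation}

\noindent\textbf{Step 1: the sandwich covariance.}
For fixed $T$, the density $L_T$ and its first two derivatives are at most $C_T^{\,n+1}$ on data with $n$ events, by \eqref{complete}, \eqref{local} and \eqref{overhang}. Such data form a set of measure $(2T)^n/n!$. We may therefore differentiate $\int L_T=1$ twice under the integral. This gives $E_\btheta\nabla\ell_T(\btheta)=\bm0$ at every interior $\btheta$, and
\[
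EZ_TZ_T^\top=-E\nabla^2\ell_T(\btheta_0)\to\cI.
\]
By \eqref{transfer}, both $\cH(\btheta_0)$ and $\cJ_M$ tend to $\cI$, which is positive definite by (C2). Hence $\cI_M\to\cI$. This also proves the assertion about the Fisher information.

\medskip
\noindent\textbf{Step 2: the score is asymptotically normal.}
By Step~1, $Z_T$ is tight. Pass to a further subsequence along which it converges in distribution, to $Z$ say. Fix a vector $h$, and put $\btheta_T=\btheta_0+h/\sqrt T$ and $R_T=L_T(\btheta_T)/L_T(\btheta_0)$. Then $ER_T=1$. A Taylor expansion about $\btheta_0$ and Lemma~\ref{lln} give
\[
\log R_T=h^\top Z_T-\tfrac12h^\top\cI h+o_p(1).
\]
If we expand about $\btheta_T$ instead, the linear term has mean zero under $\btheta_T$, so
\[
E(R_T\log R_T)=E_{\btheta_T}\log R_T\le\tfrac12|h|^2E_{\btheta_T}\|\ell_T\|\le C|h|^2.
\]
The variables $R_T$ are therefore uniformly integrable, and their limit in distribution has mean one. In other words, $E\exp(h^\top Z)=\exp(h^\top\cI h/2)$ for every $h$. Thus $Z\sim N(\bm0,\cI)$.

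\medskip
\noindent\textbf{Step 3: the estimator.}
By \eqref{transfer} and the estimating equation, $\bar U(\hat\btheta_{M,s})\to0$ in probability. The continuous function $\bar U=\lim EU_{M,s}$ does not vanish away from $\btheta_0$, by (C1). As $\Theta$ is compact, $\hat\btheta_{M,s}\to\btheta_0$ in probability. Integrate $\nabla U_{M,s}$ along the segment from $\btheta_0$ to $\hat\btheta_{M,s}$ and use \eqref{transfer}. With probability tending to one,
\[
\bm0=\sqrt T\,U_{M,s}(\hat\btheta_{M,s})=Z_T+o_p(1)-\{\cI+o_p(1)\}\sqrt T(\hat\btheta_{M,s}-\btheta_0).
\]
Hence $\sqrt T(\hat\btheta_{M,s}-\btheta_0)\xrightarrow{d}N(\bm0,\cI^{-1})$. Since $\cI_M\to\cI$, the standardized limit follows. When $\lambda$ has period one, Lemma~\ref{lln} shows that $\cI$ is the same for all subsequences, which gives the last assertion. \done

\end{document}
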